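# The Price of Depth in Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Actions in a hierarchical bandit share unknown parameters, so trying one is informative about many others. Known regret bounds show that Thompson sampling benefits from this sharing, but not whether another policy could benefit much more. We compare Thompson sampling with the Bayes-optimal policy for the same prior and horizon. Let each action depend on at most $h$ independent nodes and return a signal from each of them. For all priors, signal distributions, and reward functions, Thompson sampling takes a suboptimal action at most $2h+2$ times as often as any policy. For additive rewards and $h\ge3$, the worst-case ratio is exactly $2h$. This extends a theorem of Sellke and Valiant from independent arms to trees, directed acyclic graphs, and combinatorial semi-bandits. For additive rewards and smooth posteriors, which need not be Gaussian, the Bayes regret is also optimal up to a factor $\tilde O(h^2)$ and a negligible additive term. Finally, we give a top-down variant for bandit feedback. It is $O(\log K)$-competitive for mistakes, up to an additive $O(\log K)$, when $K$ noise-free rewards form any Markov random field of bounded treewidth.

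## 1. Introduction

In a *Bayesian bandit*, an environment is drawn from a known prior and an agent acts in it for $n$ rounds. Each action earns a reward and reveals something about the environment. A best policy exists in principle, but its dynamic program ranges over all posteriors. *Thompson sampling (TS)* avoids this computation by acting optimally for one posterior sample (Thompson, 1933).

Large action sets are often built from shared parts. Products inherit appeal from their categories, and routes share road segments. Hong et al. (2022) model such sharing by a deep hierarchical prior, and bound the Bayes regret of TS in Gaussian trees with $|\mathcal V|$ nodes by $\tilde O(\sqrt{n|\mathcal V|})$. They leave open non-Gaussian models and directed acyclic graphs (DAGs). A more basic question also remains. A policy that plans ahead may discard almost all of a hierarchy without visiting it, and a bound that sums over nodes cannot tell whether TS does the same.

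We therefore compare TS directly with the best policy for the given prior. For *independent* arms, Guha and Munagala (2014) conjectured that TS takes a suboptimal action, or makes a *mistake*, at most twice as often as any policy. Sellke and Valiant (2026) proved this. For general correlated arms, the ratio can grow linearly with the number of arms.

We show that in a hierarchy whose nodes can be observed, the ratio is governed by depth alone. There are three results. First, if an action involves at most $h$ nodes and returns a signal from each, TS is $(2h+2)$-competitive for mistakes, with no distributional assumption beyond independence of the nodes. The exact ratio for additive rewards is $2h$ when $h\ge3$ (Theorem 5). Second, under a smoothness condition on each node, TS is competitive for Bayes regret (Theorem 6). Third, if an action returns only its own signal, exploring ancestors first is $O(h)$-competitive (Theorem 7). The first two results use richer feedback than Hong et al. The third applies to their feedback when the latent parameters can be identified from rewards.

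## 2. Setting

We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$, and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. The vector $Z$ without coordinate $i$ is $Z_{-i}$. All variables take values in standard Borel spaces.

**Path feedback.** Each node $i$ of a finite set $\mathcal V$ carries
$$Z_i=(\xi_i,Y_{i,1},Y_{i,2},\dots),$$
a *parameter* followed by a stream of *signals*. The $Z_i$ are independent. Their laws are known and otherwise arbitrary.

Each action $a$ in a finite set $\mathcal A$ has a *scope* of at most $h$ nodes. Set notation such as $i\in a$ or $a\setminus a'$ refers to scopes. The mean reward $r(a;\xi)$ is any known function of $(\xi_i)_{i\in a}$. In round $t$, the agent takes action $A_t$ and reads the next unread signal of every $i\in A_t$. The history before round $t$ is $H_t$.

Every hierarchical prior on a tree or DAG can be written as
$$\theta_i=g_i(\theta_{\mathsf{pa}(i)},\xi_i) \tag{1}$$
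with independent $\xi_i$, where $\mathsf{pa}(i)$ denotes the parents of $i$. The scope of a leaf then consists of the leaf and its ancestors, so in a tree $h$ is the number of levels. The model also contains combinatorial semi-bandits with independent items, such as paths and matchings.

**Bandit feedback.** In our second model, the actions are the nodes of a rooted forest with at most $h$ levels. Node $i$ has mean reward $r_i\in[-\infty,\infty)$, and
$$(r_i,Y_{i,1},Y_{i,2},\dots)=g_i\big((Y_{j,1})_{j\text{ a proper ancestor of }i},\,U_i\big) \tag{2}$$
for known functions $g_i$ and independent $U_i$. Thus the first signal of a node contains everything that its descendants inherit from it. Taking action $i$ reveals only the next signal of $i$.

**Objectives.** Let $A_*$ be the action with the highest mean reward, with ties broken by a fixed order. Under path feedback we also write $A_*=A(Z)$ and $\Delta(a)=r(A_*;\xi)-r(a;\xi)$. The expected number of mistakes and the Bayes regret are
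$$\mathcal M(n)=\sum_{t=1}^n\mathbb P(A_t\ne A_*),\qquad \mathcal{BR}(n)=\sum_{t=1}^n\mathbb E\,\Delta(A_t).$$
Their infima over all policies, which may use the prior and the horizon, are $\mathcal M^*(n)$ and $\mathcal{BR}^*(n)$.

## 3. Algorithm

### 3.1 Hierarchical Sampling

Under path feedback, the $Z_i$ remain independent given $H_t$, and each is conditioned only on its own observed signals. Hierarchical TS, called HierTS by Hong et al., therefore takes the following form.

> **Algorithm 1 (HierTS).** In round $t$:
> 1. Sample each $\xi_{t,i}$ independently from the posterior of $\xi_i$.
> 2. Take $A_t=\arg\max_a r(a;\xi_t)$, with ties broken by the fixed order.
> 3. Update the posteriors of the nodes in $A_t$.

The analysis uses one property of this rule: given $H_t$, the action $A_t$ has the law of $A_*$ and is independent of $Z$.

### 3.2 Top-Down Sampling

Under bandit feedback, TS may never visit an informative ancestor. We correct this as follows.

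> **Algorithm 2 (TopDownTS).** In round $t$:
> 1. Sample $\tilde A_t$ from the posterior of $A_*$.
> 2. If the path from the root to $\tilde A_t$ has a node that was never taken, take the highest such node. Otherwise take $\tilde A_t$.

Neither algorithm uses the horizon or has a tuning parameter.

## 4. Additive Hierarchy

Rewards are *additive* if $\xi_i\in\mathbb R$ and $r(a;\xi)=\sum_{i\in a}\xi_i$. This is (1) with $\theta_i=\theta_{\mathsf{pa}(i)}+\xi_i$, and it includes the Gaussian tree prior. A node that lies in all actions or in none affects no comparison, so we drop such nodes. Our regret bound depends on two quantities, which are bounded in Appendix A.

### 4.1 Width

The *margin* of node $i$ is $G_i=\min\{\Delta(a): i\in a\,\triangle\,A_*\}$, where $\triangle$ is the symmetric difference. The action set has *width* $w\ge1$ if
$$\sum_{i\in a\triangle A_*}G_i\le w\,\Delta(a)\qquad\text{for all }a\text{ and }\xi. \tag{3}$$
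We can always take $w=2h$. For the bases of a matroid of any rank, we can take $w=2$.

### 4.2 Regular Posteriors

Fix an integer $q\ge2$ with $\sigma_i=\|\xi_i-\mathbb E\xi_i\|_q<\infty$ for all $i$. Suppose that the posterior of $\xi_i$ given its first $k$ signals has a locally absolutely continuous density $f_{i,k}$ on $\mathbb R$. Let $\mu_{i,k}$ be its mean and $S_{i,k}=f_{i,k}'(\xi_i)/f_{i,k}(\xi_i)$ its score. For $\kappa\ge1$, the model is *$\kappa$-regular* if
$$\|\xi_i-\mu_{i,k}\|_q\,\|S_{i,k}\|_q\le\kappa\qquad\text{for all }i\text{ and }0\le k<n. \tag{4}$$
The norms average over both the parameter and the signals. The condition says that the Bayesian Cramér–Rao inequality is tight up to $\kappa$. It is scale-free, so prior and noise variances may differ arbitrarily between nodes.

**Lemma 1.** *Gaussian priors with Gaussian noise are $q$-regular. The following models are $O(q^2)$-regular:*

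- *Gaussian, Laplace, or logistic priors with i.i.d. centered additive noise from any of these families;*
- *Bernoulli signals with $\mathrm{Beta}(\alpha,\beta)$ priors, where $\alpha,\beta\ge4q$ and the prior mean is in $[0.1,0.9]$.*

## 5. Analysis

We state three lemmas, then the bounds, and then discuss examples. The proofs are in Appendix B.

### 5.1 Key Steps in the Analysis

We run a competing policy on the same signal streams as HierTS. The plan is to show that HierTS errs often only while it is reading signals that the competitor paid for. Each such signal can be read only once.

An *inspection* of a vector $Z$ with independent coordinates is a deterministic rule that opens nodes one at a time. Using only what it has seen, it either stops or chooses a new node $i$ together with a *label* $B^i$, which is an action containing $i$. It then sees all of $Z_i$. Let $Q$ be the set of opened nodes and $\mathcal G$ the $\sigma$-field of everything seen. An *output* is any $\mathcal G$-measurable action $B$. We set $B^i=B$ for $i\notin Q$.

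The first lemma turns the competitor into one inspection per round, and distributes its actions among the rounds.

**Lemma 2.** *Let $C_1,\dots,C_n$ be the actions of a deterministic policy run on $Z$. For each $t\in[n]$, conditionally on $H_t$, there are an inspection $(Q_t,B_t^i,\mathcal G_t)$ and a list of actions $D_{t,1},\dots,D_{t,h}$ determined by $\mathcal G_t$ and $A_t$, such that:*

*(a) The labels $B^i_t$ for $i\in A_t\cap Q_t$ occupy distinct positions in the list.*

*(b) The $n$ lists together are a rearrangement of $h$ copies of $C_1,\dots,C_n$.*

*(c) $C_{n-t+1}$ is $\mathcal G_t$-measurable.*

*(d) $|\{t:i\in A_t\cap Q_t\}|\le|\{s:i\in C_s\}|$ for every node $i$.*

Here $\mathcal G_t$ includes $H_t$. In the next two lemmas, $Z$ has any product law and $A'=A(Z')$ for an independent copy $Z'$. They say that an inspection cannot find the optimal action while avoiding the nodes of $A'$, unless $A'$ is already good.

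**Lemma 3.** *For every inspection and output,*
$$\mathbb P(A'\ne A_*)\le 2\,\mathbb E\sum_{i\in A'}\mathbb 1\{B^i\ne A_*\}+2\,\mathbb P(B\ne A_*). \tag{5}$$
*If the rewards are additive, then also*
$$\mathbb P(A'\ne A_*)\le 2\,\mathbb P\big(B=A_*,\ (A'\setminus B)\cap Q\ne\emptyset\big)+4\,\mathbb P(B\ne A_*). \tag{6}$$

For regret, each node must be weighted by its scale. Let $X$ have mean $\mu$, a locally absolutely continuous density $f$, and score $S=f'(X)/f(X)$. Given $\kappa\ge1$, its *defect at scale* $s>0$ is
$$\eta=\mathbb E\,(s|S|-1)_++\mathbb E\Big(\frac{|X-\mu|}{4\kappa s}-1\Big)_+ .$$

**Lemma 4.** *Let the rewards be additive with width $w$, and let each $\xi_i$ have finite defect $\eta_i$ at scale $s_i$. For every inspection and output,*
$$\mathbb E\,\Delta(A')\le2100\,\kappa^2w\Big(\mathbb E\sum_{i\in(A'\cap Q)\setminus A_*}G_i+w\,\mathbb E\,\Delta(B)+\sum_is_i\eta_i\Big).$$

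### 5.2 Mistake Bound

**Theorem 5.** *Under path feedback, for all priors, signal laws, reward functions, and horizons, HierTS satisfies*
$$\mathcal M(n)\le(2h+2)\,\mathcal M^*(n).$$
*If the rewards are additive and $h\ge3$, then*
$$\mathcal M(n)\le2h\,\mathcal M^*(n).$$
*For every $h\ge1$, no factor below $2h$ holds for all additive instances.*

The ratio does not depend on the number of nodes or actions, the branching factor, or the noise. Rewards need not be monotone or continuous. For additive rewards and $h=1$, the exact ratio $2$ is due to Sellke and Valiant (2026). For $h=2$, we only know that it lies in $[4,6]$.

### 5.3 Regret Bound

**Theorem 6.** *Under path feedback, let the rewards be additive with width $w$, and let the model be $\kappa$-regular. Then HierTS satisfies*
$$\mathcal{BR}(n)\le4200\,\kappa^2w^2\,\mathcal{BR}^*(n)+4200\,\kappa w\,n^2\,2^{-q}\sum_i\sigma_i .$$

Taking $q$ to be a multiple of $\log(n|\mathcal V|)$ makes $n^2|\mathcal V|2^{-q}$ smaller than any fixed inverse polynomial. For the families in Lemma 1, the ratio is then $h^2$ times a polylogarithm. For matroids it is a polylogarithm alone.

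In a Gaussian model where all actions have the same prior mean, the additive term can be removed. For any $a\ni i$ and $a'\not\ni i$, the first round of every policy costs at least
$$\mathbb E\,(r(a;\xi)-r(a';\xi))_+\ge\sqrt{\operatorname{var}(\xi_i)/2\pi}\ge\sigma_i/\sqrt{2\pi q}.$$
With $\kappa=q=\lceil\log_2(4n^2|\mathcal V|)\rceil$, we get
$$\mathcal{BR}(n)=O\big(h^2\log^2(2n|\mathcal V|)\big)\cdot\mathcal{BR}^*(n)$$
for every action set and every choice of variances.

### 5.4 Bandit Feedback

**Theorem 7.** *In model (2), TopDownTS satisfies $\mathcal M(n)\le(2h+4)\,\mathcal M^*(n)+h-1$.*

The designer may choose any forest for which (2) holds, so the prior need not look hierarchical.

**Corollary 8.**

*(a) Let $K\ge2$ arms have noise-free rewards whose law has the global Markov property for a graph of treewidth $k\ge1$. Then Theorem 7 applies with $h=O(k\log K)$. For any Markov chain, it applies with $h=\lceil\log_2(K+1)\rceil$.*

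*(b) Consider any tree prior (1) with $h$ levels, where only leaves can be taken and the rewards of leaf $a$ are i.i.d. given $\theta_a$. Suppose that each internal $\theta_i$ has a test that uses $c\ge1$ rounds and recovers it with probability at least $1-\delta$. Then TopDownTS, with tests in place of visits to internal nodes, satisfies*
$$\mathcal M(n)\le c\big((2h+4)\,\mathcal M^*(n)+h-1\big)+n|\mathcal V|\delta .$$

For an instance of (b), let the internal parameters lie on a grid of spacing $\gamma$ in $[0,1]$. Let every child have its parent's value as conditional mean, and let rewards be Bernoulli. The test averages one reward from below each of $c$ different children and rounds to the grid. By Hoeffding's inequality, $c=\lceil2\gamma^{-2}\log(2/\delta)\rceil$ suffices, provided that each internal node has that many children.

### 5.5 Gains and Limits

**Problem 1.** Theorem 5 transfers the guarantee of any hand-designed search to TS. Take a binary tree with $h\ge3$ levels below the root, $K=2^h$ leaves, additive rewards, and exact signals. A node at depth $\ell\ge1$ has $\xi_i=2^{-\ell}$ with probability $1/4$, and $\xi_i=0$ otherwise.

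Leaves are ranked lexicographically by their paths. So it suffices to keep the $X_\ell$ nodes tied for the best partial sum at depth $\ell$, and to observe their children. We have $X_0=1$ and
$$\mathbb E[X_{\ell+1}\mid X_\ell]=X_\ell/2+2X_\ell(3/4)^{2X_\ell}\le X_\ell/2+3/2 .$$
Hence $\mathbb EX_\ell\le3$ and $\mathcal M^*(n)\le6h$. It follows that HierTS has $\mathcal{BR}(n)\le\mathcal M(n)\le12\log_2^2K$ at every horizon.

**Problem 2.** Theorem 5 fails without feedback from shared nodes, as the revealing-action example of Russo and Van Roy (2018) shows. Let a root $\theta$ be uniform on $[K]$. Leaf $a\in[K]$ pays $\mathbb 1\{a=\theta\}$, and one more leaf pays $-\theta$. If only rewards are seen and $n\ge K$, TS makes $(K-1)/2$ mistakes in expectation, while one mistake suffices.

**Problem 3.** Theorem 6 fails without a condition such as (4). Let one arm pay $0$, and let another have mean $-1$ or $\varepsilon$ with equal probability. TS loses at least $1/4$ in the first round. Always taking the first arm loses $n\varepsilon/2$, which is arbitrarily small.

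## 6. Related Work

Bayes regret bounds for TS are known in semi-bandits (Wen et al., 2015; Russo and Van Roy, 2016) and Gaussian trees (Hong et al., 2022). Yu et al. (2020) study approximate TS in graphical models. These bounds do not compare TS with the best policy for a given prior. Frequentist analyses of combinatorial TS (Wang and Chen, 2018; Perrault et al., 2020) concern a fixed instance, where the regret can be exponential in the dimension (Zhang and Combes, 2021). Our bounds average over a correctly specified prior, so there is no conflict.

Bayes-optimal policies are understood for independent arms with discounting (Gittins, 1979) and in the limit of long horizons (Lai, 1987). For linear-Gaussian bandits, Zhu et al. (2026) give prior-dependent upper and lower bounds on the ball. Singhvi et al. (2026) compare TS with the optimum for an isotropic prior in a high-dimensional limit. We know of no earlier finite-horizon competitive bound for TS on general overlapping action sets.

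The closest work is Sellke and Valiant (2026). We take from them the model of signal streams, and the idea of deleting either a matching play or the last play of the competitor. Lemma 2 carries this out for single signals, since our actions overlap. Our proof of (6) adapts their swap of unobserved arms. That swap is not enough when a shared node decides which of two actions is better, and it does not account for the sizes of gaps.

For (5) and Lemma 4, we use the hybrid argument of O'Donnell, Saks, Schramm, and Servedio (2005), which Blanc et al. (2021) applied to query strategies. The link to TS is that the influence of a node on $A_*$ is at most twice the probability that TS observes it. Bounds of this kind are familiar from first passage percolation (Benjamini et al., 2003). Lemma 4 also uses the isolation argument of Mulmuley et al. (1987) and Beier and Vöcking (2006). Our width is modeled on that of Chen et al. (2014).

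## 7. Conclusions

When the nodes of a hierarchy give feedback, planning can reduce the mistakes of TS only by a factor linear in the number of nodes per action, and this factor is attained. A similar conclusion holds for regret under regular posteriors. Neither result needs Gaussian distributions or a tree.

Several questions remain. We do not know the best exponents of $w$ and $\kappa$ in Theorem 6, or whether the factor $2h$ holds for all reward functions. We have not treated contexts. For fully latent hierarchies, our guarantee covers only mistakes and only identifiable parameters.

## A. Width and Regularity Derivations

### A.1 Width

The sum in (3) has at most $2h$ terms, each at most $\Delta(a)$. So $w=2h$ is valid.

For bases $a$ and $A_*$ of a matroid, there is a bijection $\phi:a\setminus A_*\to A_*\setminus a$ such that every $A_*-\phi(i)+i$ is a basis (Brualdi, 1969). The gap of that basis is $\xi_{\phi(i)}-\xi_i$, which bounds both $G_i$ and $G_{\phi(i)}$. Summing over $i$ gives $2\Delta(a)$.

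### A.2 Proof of Lemma 1

We omit the node index. A Gaussian posterior has deterministic variance, so the product in (4) equals $\|N\|_q^2\le q$ for a standard normal $N$.

In the other cases, the signals are i.i.d. given $\xi$, with mean $\xi$ and likelihood $P(y\mid\xi)$. By Bayes' rule, $S_k=S_0+\sum_{j\le k}T_j$, where $T_j=\partial_\xi\log P(Y_j\mid\xi)$ has conditional mean zero. Martingale differences satisfy $\|\sum_jX_j\|_q^2\le(q-1)\sum_j\|X_j\|_q^2$ (Rio, 2009). Therefore
$$\|S_k\|_q\le\|S_0\|_q+\sqrt{qk}\,\|T_1\|_q .$$
Conditional expectation is a contraction, so $\|\xi-\mu_k\|_q\le2\|\xi-\hat\xi\|_q$ for every estimator $\hat\xi$ based on $k$ signals. The prior mean and the sample mean give
$$\|\xi-\mu_k\|_q\le2\min\{\sigma,\ \sqrt{q/k}\,\|Y_1-\xi\|_q\}.$$
Thus the product in (4) is at most
$$2\sigma\|S_0\|_q+2q\,\|Y_1-\xi\|_q\|T_1\|_q. \tag{7}$$

A Laplace or logistic law of scale $b$ has score bounded by $1/b$ and centered $q$-norm $O(qb)$. So both products of norms in (7) are $O(q)$ for the three location families.

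For the Beta prior, let $\nu=\alpha+\beta$. We have
$$\mathbb E\,\xi^{-2q}=\prod_{j=1}^{2q}\frac{\nu-j}{\alpha-j}\le20^{2q},$$
and likewise for $1-\xi$. Hence $V=1/(\xi(1-\xi))$ has $\|V\|_{2q}\le40$. Also $|T_1|\le V$ and $|Y_1-\xi|\le1$.

The Beta law is sub-Gaussian with variance proxy at most $1/(4\nu)$ (Marchal and Arbel, 2017), and its mode $x_0$ is within $O(1/\nu)$ of its mean. So $\sigma$ and $\|\xi-x_0\|_{2q}$ are $O(\sqrt{q/\nu})$. Since $S_0=-(\nu-2)(\xi-x_0)V$, Hölder's inequality gives $\sigma\|S_0\|_q=O(q)$. The claim follows from (7). ∎

## B. Mistake and Regret Bound Proofs

By conditioning on its random seed, we may assume that the competing policy $\pi$ is deterministic. Its actions are $C_1,\dots,C_n$, and its losses are $\mathcal M^\pi(n)$ and $\mathcal{BR}^\pi(n)$.

### B.1 Proof of Lemma 2

Record the run of $\pi$ as a sequence of $hn$ entries. Round $s$ contributes one entry for each signal that $\pi$ reads, followed by blank entries up to a total of $h$. All of these entries carry the action $C_s$.

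Call an entry *unseen* at time $t$ if it is blank or HierTS has not read its signal before round $t$. Let $\Lambda_t$ be the first $h(n-t+1)$ unseen entries. There are enough, since HierTS has read at most $h(t-1)$ signals. Note that $\Lambda_1$ is the whole sequence and $\Lambda_{n+1}$ is empty.

Given $H_t$, simulate $\pi$ entry by entry until $\Lambda_t$ is complete. Look up seen signals in $H_t$. When an unseen signal belongs to an unopened node, open the node and label it with the action of the entry. That action depends only on earlier signals, so this is an inspection, and $\Lambda_t$ is $\mathcal G_t$-measurable. All entries of the first $n-t$ rounds are either seen or in $\Lambda_t$, which proves (c).

The signals of a node appear in their natural order. So for $i\in Q_t$, the first entry of $i$ in $\Lambda_t$ holds the next signal that HierTS would read from $i$, and it carries $B_t^i$. In round $t$, HierTS therefore reads exactly one entry of $\Lambda_t$ for each $i\in A_t\cap Q_t$, and no others. No entry is read twice, which proves (d).

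Finally, $\Lambda_{t+1}$ is obtained from $\Lambda_t$ by deleting these entries and then the last $h-|A_t\cap Q_t|$ remaining ones. Let $D_{t,1},\dots,D_{t,h}$ be the actions of the deleted entries. Then (a) holds by construction, and (b) holds because every entry is deleted exactly once. ∎

### B.2 Resampling an Inspection

Given an inspection with output $B$, *complete* it by opening the nodes of $B\setminus Q$ with label $B$. This changes neither $B$ nor any $B^i$. The opened set becomes $Q^+=Q\cup B$. Let $\mathcal G^+$ be the resulting $\sigma$-field, and define
$$\delta_i=\mathbb P(i\in Q^+),\qquad p_i=\mathbb P(i\in A_*),\qquad u_i=\mathbb P(i\in Q^+\cap A_*),\qquad P_i=\mathbb P(i\in A_*\mid Z_{-i}).$$
Let $\tilde Z$ equal $Z$ on $Q^+$ and $Z'$ elsewhere. Let $\bar Z$ equal $Z'$ on $Q^+$ and $Z$ elsewhere, and put $\bar A=A(\bar Z)$. Let $\mathrm{Inf}_i$ be the probability that resampling $Z_i$ changes $A(Z)$.

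Parts (b) to (d) below are the argument of O'Donnell et al. (2005).

**Lemma 9.**

*(a) $\mathbb 1\{i\in Q^+\}$ and $B^i$ are functions of $Z_{-i}$, and $\delta_i\,\mathbb EP_i^2\ge u_i^2$.*

*(b) Both $\tilde Z$ and $\bar Z$ have the law of $Z$. The output on $\tilde Z$ is $B$, and $\bar Z$ is independent of $\mathcal G^+$.*

*(c) $\mathbb E\,d(A_*,A')\le2\,\mathbb E\,d(A_*,B)+\mathbb E\,d(A_*,\bar A)$ for every pseudometric $d$ on $\mathcal A$.*

*(d) $\mathbb P(A_*\ne\bar A)\le\sum_i\delta_i\,\mathrm{Inf}_i$.*

*Proof.* (a) The rule does not use $Z_i$ before it has chosen $i$ and its label. Hence $u_i=\mathbb E[P_i\mathbb 1\{i\in Q^+\}]$, and the inequality is Cauchy–Schwarz.

(b) By induction on the steps, given everything seen so far, the unopened coordinates are independent with their original laws. So, given $\mathcal G^+$, the vector $\tilde Z$ has the conditional law of $Z$, and $\bar Z$ has its unconditional law. The run on $\tilde Z$ sees the same values as the run on $Z$.

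(c) By (b), the pairs $(B,A')$ and $(B,\bar A)$ have the same law. Now use $d(A_*,A')\le d(A_*,B)+d(B,A')$ and $d(B,\bar A)\le d(B,A_*)+d(A_*,\bar A)$.

(d) Pass from $Z$ to $\bar Z$ by replacing the opened coordinates in the order in which they were opened. Condition on the first $k-1$ opened values, and suppose that the next node is $i$. The current hybrid has the law of $Z$, and step $k$ resamples its coordinate $i$. This changes the optimal action with probability $\mathrm{Inf}_i$. A union bound over the steps gives the claim. ∎

### B.3 Proof of Lemma 3

**Proof of (5).** Fix $i$, and let
$$X_i=\mathbb 1\{i\in Q^+\}\,\mathbb P(A_*=B^i\mid Z_{-i}),\qquad x_i=\mathbb EX_i .$$
An opened node lies in its label, so $x_i\le p_i$. By Cauchy–Schwarz, $\delta_i\mathbb EX_i^2\ge x_i^2$.

Given $Z_{-i}$, the rewards of all actions that avoid $i$ are fixed. So at most one of them can be optimal, and it carries the whole conditional probability $1-P_i$. When $X_i>0$, the label $B^i$ is a different action. Therefore
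$$\mathrm{Inf}_i=\mathbb E\Big[1-\sum_a\mathbb P(A_*=a\mid Z_{-i})^2\Big]\le\mathbb E\big[1-(1-P_i)^2-X_i^2\big]=2p_i-\mathbb EP_i^2-\mathbb EX_i^2 .$$
Multiplying by $\delta_i$ and using Lemma 9(a),
$$\delta_i\mathrm{Inf}_i\le2p_i\delta_i-u_i^2-x_i^2\le2p_i\delta_i-2u_ix_i=2p_i(\delta_i-x_i)+2x_i(p_i-u_i).$$
Here $\delta_i-x_i=\mathbb P(i\in Q^+,\,B^i\ne A_*)$. Since $B\subseteq Q^+$, we also have
$$p_i-u_i=\mathbb P(i\in A_*\setminus Q^+)\le\mathbb P(i\notin Q^+,\,B^i\ne A_*).$$
With $x_i\le p_i$, this gives $\delta_i\mathrm{Inf}_i\le2p_i\,\mathbb P(B^i\ne A_*)$.

Now apply Lemma 9(c) with $d(a,a')=\mathbb 1\{a\ne a'\}$, and then Lemma 9(d). Since $A'$ is independent of $Z$ and contains $i$ with probability $p_i$, we obtain (5).

**Proof of (6).** Let $O$ be the event that $A'\ne A_*$ and
$$\sum_{i\in A'\setminus A_*}\xi_i'>\sum_{i\in A_*\setminus A'}\xi_i ,$$
with equality allowed when $A'$ wins the tie-break. Exchanging $Z$ and $Z'$ maps $O$ to its complement within $\{A'\ne A_*\}$. So $\mathbb P(O)=\mathbb P(A'\ne A_*)/2$.

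Suppose that $O$ holds, $B=A_*$, and $(A'\setminus B)\cap Q=\emptyset$. Then $\tilde Z$ agrees with $Z$ on $B$ and with $Z'$ on $A'\setminus B$. Shared nodes cancel, so $A'$ beats $B$ under $\tilde Z$. By Lemma 9(b), this situation has probability at most $\mathbb P(A(\tilde Z)\ne B)=\mathbb P(A_*\ne B)$.

On the rest of $O$, either $B\ne A_*$ or the first event on the right of (6) occurs. Adding the three probabilities proves (6). ∎

### B.4 Proof of Lemma 4

We start with one node.

**Lemma 10.** *Let $X$ have finite defect $\eta$ at scale $s$. For $\tau\in\mathbb R$, let $P=\mathbb P(X>\tau)$ and $v=2P(1-P)$. Then:*

*(a) $\operatorname{cov}(X,\mathbb 1\{X>\tau\})\le4\kappa s(v+\eta)$.*

*(b) $\mathbb P(|X-\tau|\le s/13)\le(v+\eta)/6$.*

*(c) $sP\le2\,\mathbb E(X-\tau)_++s\eta$ and $s(1-P)\le2\,\mathbb E(\tau-X)_++s\eta$.*

*Proof.* Note that $\min\{P,1-P\}\le v$. The covariance equals both $\mathbb E[(X-\mu)\mathbb 1\{X>\tau\}]$ and $\mathbb E[(\mu-X)\mathbb 1\{X\le\tau\}]$. Apply $y\le1+(y-1)_+$ with $y=|X-\mu|/(4\kappa s)$ on the less likely of the two events. This gives (a).

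The derivative $f'$ is integrable, so $f(x)=-\mathbb E[S\,\mathbb 1\{X>x\}]$. The same inequality with $y=s|S|$ gives $sf(x)\le g(x)$, where $g(x)=\mathbb P(X>x)+\eta$. Thus $|g'|\le g/s$, and by Grönwall's inequality
$$(P+\eta)e^{-|y|/s}\le g(\tau+y)\le(P+\eta)e^{|y|/s}\qquad\text{for all }y .$$
Hence $\mathbb P(|X-\tau|\le s/13)\le2\sinh(1/13)(P+\eta)\le(P+\eta)/6$. Also,
$$\mathbb E(X-\tau)_+\ge\int_0^s(g(\tau+y)-\eta)\,dy\ge s\big((1-e^{-1})P-e^{-1}\eta\big),$$
which gives the first half of (c). Applying both bounds to $-X$ completes (b) and (c). ∎

For each node, define the threshold
$$\tau_i=\max_{a\not\ni i}r(a;\xi)-\max_{a\ni i}\big(r(a;\xi)-\xi_i\big).$$
It depends only on $Z_{-i}$. Almost surely, $i\in A_*$ exactly when $\xi_i>\tau_i$, and $G_i=|\xi_i-\tau_i|$. We apply Lemma 10 to $\xi_i$ conditionally on $Z_{-i}$. Put
$$I_i=\mathbb E[2P_i(1-P_i)],\qquad\Gamma=\sum_is_iI_i,\qquad\varepsilon=\sum_is_i\eta_i,\qquad\Pi=\mathbb E\sum_{i\in(A'\cap Q)\setminus A_*}G_i .$$

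**Step 1: the regrets of $A'$ and $\bar A$.** Let $\rho_i=\operatorname{cov}(\xi_i,\mathbb 1\{i\in A_*\})$. Lemma 10(a) gives $\rho_i\le4\kappa s_i(I_i+\eta_i)$. Since $A'$ is independent of $\xi$,
$$\mathbb E\,\Delta(A')=\sum_i\rho_i\le4\kappa(\Gamma+\varepsilon). \tag{8}$$
By Lemma 9(b), $\mathbb E\,r(A_*;\xi)=\mathbb E\,r(\bar A;\bar\xi)$. Therefore
$$\mathbb E\,\Delta(\bar A)=\sum_i\mathbb E\big[\mathbb 1\{i\in Q^+\}\mathbb 1\{i\in\bar A\}(\bar\xi_i-\xi_i)\big]=\sum_i\delta_i\rho_i\le4\kappa\Big(\sum_i\delta_is_iI_i+\varepsilon\Big). \tag{9}$$
The second equality uses two facts. The vector $\bar Z$ is independent of $\mathcal G^+$. The variable $\mathbb 1\{i\in Q^+\}\xi_i$ is $\mathcal G^+$-measurable and has mean $\delta_i\mathbb E\xi_i$, by Lemma 9(a).

**Step 2: actions with low regret are close to $A_*$.** Let $d(a,a')=\sum_{i\in a\triangle a'}s_i$. We have $s_i\le13G_i+s_i\mathbb 1\{G_i\le s_i/13\}$. So by (3) and Lemma 10(b), every random action $C$ satisfies
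$$\mathbb E\,d(A_*,C)\le13w\,\mathbb E\,\Delta(C)+(\Gamma+\varepsilon)/6 .$$
By Jensen's inequality, $\Gamma\le\sum_i2s_ip_i(1-p_i)=\mathbb E\,d(A_*,A')$. Lemma 9(c) now gives
$$\Gamma\le13w\big(2\,\mathbb E\,\Delta(B)+\mathbb E\,\Delta(\bar A)\big)+(\Gamma+\varepsilon)/2,$$
and hence
$$\Gamma+\varepsilon\le26w\big(2\,\mathbb E\,\Delta(B)+\mathbb E\,\Delta(\bar A)\big)+2\varepsilon. \tag{10}$$

**Step 3: opening influential nodes is costly.** By Lemma 9(a),
$$\delta_iI_i\le2p_i\delta_i-2u_i^2=2p_i(\delta_i-u_i)+2u_i(p_i-u_i)\le2p_i\,\mathbb P(i\in Q^+\setminus A_*)+2\,\mathbb P(i\in A_*\setminus Q^+).$$
The event $i\in Q^+$ depends only on $Z_{-i}$. So Lemma 10(c) yields
$$\delta_is_iI_i\le4p_i\,\mathbb E[G_i\mathbb 1\{i\in Q^+\setminus A_*\}]+4\,\mathbb E[G_i\mathbb 1\{i\in A_*\setminus Q^+\}]+4s_i\eta_i .$$
Sum over $i$. Nodes in $Q\setminus A_*$ contribute $4\Pi$. All other nodes counted by the two indicators lie in $B\triangle A_*$. By (3),
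$$\sum_i\delta_is_iI_i\le4\big(\Pi+w\,\mathbb E\,\Delta(B)+\varepsilon\big).$$

Let $R=\Pi+w\,\mathbb E\,\Delta(B)+\varepsilon$. By (9) and $\kappa,w\ge1$,
$$2\,\mathbb E\,\Delta(B)+\mathbb E\,\Delta(\bar A)\le16\kappa\Pi+18\kappa w\,\mathbb E\,\Delta(B)+20\kappa\varepsilon\le20\kappa R .$$
Then (8) and (10) give $\mathbb E\,\Delta(A')\le4\kappa(520\kappa wR+2\varepsilon)\le2100\,\kappa^2wR$. ∎

### B.5 Proof of Theorem 5

Take the inspections of Lemma 2. Let the output $B_t$ maximize $\mathbb P(A_*=a\mid\mathcal G_t)$, and call the maximum $\beta_t$. Let $X_t=\sum_j\mathbb 1\{D_{t,j}\ne A_*\}$. By Lemma 2(b) and (c),
$$\sum_t\mathbb EX_t=h\,\mathcal M^\pi(n),\qquad\sum_t\mathbb P(B_t\ne A_*)\le\mathcal M^\pi(n). \tag{11}$$
Given $H_t$, the action $A_t$ is independent of $Z$. So each $D_{t,j}$ is a mistake with probability at least $1-\beta_t$, given $\mathcal G_t$ and $A_t$. We apply Lemma 3 conditionally on $H_t$, with $A_t$ in the role of $A'$.

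**General rewards.** By Lemma 2(a), the list contains the labels of $A_t\cap Q_t$ and at least $|A_t\setminus Q_t|$ other positions. Hence $\mathbb E\sum_{i\in A_t}\mathbb 1\{B_t^i\ne A_*\}\le\mathbb EX_t$. Now (5) and (11) give $\mathcal M(n)\le(2h+2)\mathcal M^\pi(n)$.

**Additive rewards.** If some $i$ lies in $(A_t\setminus B_t)\cap Q_t$, its label differs from $B_t$. That label is a mistake with conditional probability at least $\beta_t$. Since $h\ge3$, there are two further positions, and so
$$\mathbb E[X_t\mid\mathcal G_t,A_t]\ge2(1-\beta_t)+\beta_t\mathbb 1\{(A_t\setminus B_t)\cap Q_t\ne\emptyset\}.$$
By (6), $\mathbb P(A_t\ne A_*)\le2\,\mathbb EX_t$. Then (11) gives the factor $2h$.

**Lower bound.** Take a chain of nodes $1,\dots,h$ with exact signals. Let $\xi_j=h$ with probability $\varepsilon^j$, and $\xi_j=-1$ otherwise. The actions are the prefixes $a_j=[j]$ for $0\le j\le h$. The optimal action is $a_J$, where $J$ is the last index with $\xi_J=h$, or $J=0$ if there is none. Taking $a_h$ reveals everything, so $\mathcal M^*(n)\le1$.

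Say that HierTS is in state $k<h$ if it has seen $\xi_1=\dots=\xi_k=-1$ and nothing else. It starts in state $0$. Let $v_k=1-\prod_{j>k}(1-\varepsilon^j)$. In state $k$, it takes $a_0$ and stays with probability $1-v_k$, so a visit lasts $1/v_k$ rounds in expectation. Given the history, each of these rounds is a mistake with probability at least $2v_k(1-v_k)$. A visit therefore contributes at least $2(1-v_k)$ expected mistakes.

As $\varepsilon\to0$, we have $v_k\sim\varepsilon^{k+1}$. So with probability tending to one, a visit ends by taking $a_{k+1}$ and seeing $\xi_{k+1}=-1$. Thus all $h$ states are visited with probability tending to one, and $\lim_n\mathcal M(n)\ge2h-o(1)$. ∎

### B.6 Proof of Theorem 6

Let $s_{i,k}=\|\xi_i-\mu_{i,k}\|_q/(2\kappa)$, which is at most $\sigma_i/\kappa$. Let $\eta_{i,k}$ be the defect at this scale of the posterior after $k$ signals. By (4), both $s_{i,k}S_{i,k}$ and $(\xi_i-\mu_{i,k})/(4\kappa s_{i,k})$ have $q$-norm at most $1/2$. Since $(x-1)_+\le x^q$ for $x\ge0$, we get $\mathbb E\,\eta_{i,k}\le2^{1-q}$.

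In round $t$, apply Lemma 4 conditionally on $H_t$. Use the inspection of Lemma 2, the output $C_{n-t+1}$, and the scales given by the current signal counts. We sum each of its three terms over $t$.

By Lemma 2(d) and (3),
$$\sum_t\ \sum_{i\in(A_t\cap Q_t)\setminus A_*}G_i\le\sum_s\ \sum_{i\in C_s\setminus A_*}G_i\le w\sum_s\Delta(C_s).$$
So the first term contributes at most $w\,\mathcal{BR}^\pi(n)$. The second contributes exactly $w\,\mathcal{BR}^\pi(n)$.

Whatever the signal counts are, the third term is at most $\sum_i\sum_{k<n}s_{i,k}\eta_{i,k}$ in each round. It contributes at most $2n^22^{-q}\sum_i\sigma_i/\kappa$ in expectation. Multiplying the total by $2100\kappa^2w$ proves the theorem. ∎

### B.7 Proof of Theorem 7

The set of nodes taken before round $t$ is closed under ancestors. Partition the nodes into *blocks*: a singleton for each taken node, and each maximal subtree of untaken nodes.

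Whenever a signal of $i$ was read, the first signals of its proper ancestors were already known. That signal was therefore a known function of $U_i$ alone. Hence the $U_i$ are independent given $H_t$, and by (2) so are the rewards and signals of different blocks. We treat blocks as nodes, with the scope of each action being its block. TopDownTS takes the top node of the block $J_t$ that contains $\tilde A_t$.

Given $H_t$, simulate $\pi$ for $n$ rounds. Open a block when $\pi$ first needs one of its signals that is not in $H_t$, and label it with the current action. Output $B=C_{s_0}$, where $s_0$ is a fixed round in which $\pi$ is least likely to err. Then $n\,\mathbb P(B\ne A_*)\le\mathcal M^\pi(n)$.

If $J_t$ is opened, let $s(t)$ be the round of $\pi$ in which this happens. By (5),
$$\mathbb P(\tilde A_t\ne A_*)\le2\,\mathbb P\big(J_t\text{ is opened},\ C_{s(t)}\ne A_*\big)+4\,\mathbb P(B\ne A_*).$$
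If $s(t)=s$, then in round $t$ TopDownTS either takes a proper ancestor of $C_s$ for the first time, or reads the very signal that $\pi$ read in round $s$. So each $s$ equals $s(t)$ for at most $h$ values of $t$. It follows that
$$\sum_t\mathbb P(\tilde A_t\ne A_*)\le(2h+4)\,\mathcal M^\pi(n).$$

Finally, $\tilde A_t=A_*\ne A_t$ only when a proper ancestor of $A_*$ is taken for the first time. This happens at most $h-1$ times. ∎

### B.8 Proof of Corollary 8

(a) A graph with $K$ vertices and treewidth $k$ admits a rooted forest on its vertices with $O(k\log K)$ levels in which every graph edge joins an ancestor and a descendant (Bodlaender et al., 1995). For a path, repeated bisection gives $\lceil\log_2(K+1)\rceil$ levels.

The proper ancestors of $i$ separate its subtree from all other vertices. By the Markov property, $r_i$ is independent of its non-descendants given those ancestors. Generating the rewards from the top down gives (2), with $Y_{i,k}=r_i$ for all $k$.

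(b) Consider the ideal problem in which each internal node is an action with reward $-\infty$ and signal $\theta_i$. It satisfies (2), and every policy that takes only leaves is a valid competitor in Theorem 7.

Reserve separate reward samples for the test of each node. With probability at least $1-|\mathcal V|\delta$, all tests would succeed. On this event, the real run is the ideal run with each visit to an internal node replaced by $c$ rounds. Each such visit is already a mistake, so the number of mistakes grows by a factor of at most $c$. Off this event, there are at most $n$ mistakes. ∎
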